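# Marginal Overlap Suffices for Slate Off-Policy Evaluation under Plackett–Luce Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation of rankings when a single reward is logged for each slate and its mean is additive over slots. If the logging policy fills the slots independently, the variance of the pseudoinverse (PI) weight is the sum of the variances of the slot-level importance weights. Rankers cannot repeat items, so they are not covered by this identity. We prove that the same sum, with one extra slot for the items not shown, determines the variance up to logarithmic factors under every Plackett–Luce (softmax) logging policy. The scores, the temperature, the slate length and the target policy are arbitrary, and no uniform exploration is needed. This yields upper and lower bounds on the minimax risk that match up to logarithms. The logarithms cannot be removed altogether, and the result fails by a polynomial factor if the Gumbel noise behind softmax sampling is replaced by Gaussian noise.

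## 1 Introduction

Search engines and recommender systems show an ordered list of $K$ out of $m$ items and often record one outcome for the whole page. Off-policy evaluation (OPE) uses such logs to estimate the value of a new policy. Importance sampling (IS) can require a sample size exponential in $K$. Swaminathan et al. (2017) introduced the PI estimator to avoid this cost when mean rewards are additive over slots.

PI is well understood when the logging policy is *factored*, meaning that the slots are independent. The logs then need to cover only individual item–slot pairs, and the variance of the PI weight is a sum of slot-level $\chi^2$ divergences. Vlassis et al. (2021) build their control variates on this structure, and their ranking experiments sample documents with replacement in order to have it.

Randomized rankers sample without replacement, most commonly by repeated softmax draws. This is the Plackett–Luce (PL) policy. For dependent slots, marginal coverage may say nothing. A uniformly random cyclic shift of a list has uniform marginals, but its $m$ outcomes cannot identify the $(m-1)^2+1$ parameters of an additive reward when $m\ge3$. This leaves a basic question: **how much softmax-logged data does it take to evaluate a given ranker?**

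We show that the item–slot propensities answer this question up to logarithmic factors. For a deterministic target in a fixed context, the second moment of the PI weight is, up to logarithms,
$$
1+\sum_{i=1}^m\left(\frac1{\mathbb P(\text{the logger puts item } i \text{ where the target does})}-1\right),
$$
where "not shown" counts as a place. The result follows from a two-sided estimate for the variance of any additive function of a PL ranking, uniformly in the weights.

### 1.1 Related work

PI originates in combinatorial bandits, where Cesa-Bianchi and Lugosi (2012) bound the relevant eigenvalues under uniform exploration. Swaminathan et al. (2017) express the error for general logging through the pseudoinverse of a $Km\times Km$ matrix of pairwise propensities. They evaluate it for factored policies and uniform rankings, and they obtain a variance bound $O(Km/\epsilon)$ for policies with a uniform component of mass $\epsilon$. Their experiments use PL logging, for which $\epsilon$ can be exponentially small. Vlassis et al. (2021), Chaudhari et al. (2024) and Kiyohara et al. (2024) work with factored policies. Li et al. (2018) use item–position propensities for rankings, but observe a reward in every slot. Buchholz et al. (2022) study how to compute these propensities for PL policies.

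In probability, additive functions of a ranking are called linear permutation statistics. Hoeffding (1951) computed their variance for uniform permutations. Hájek (1968) gave an upper bound for simple linear rank statistics with monotone scores under general independent observations. Chatterjee et al. (2024) and Borga et al. (2025) prove limit theorems for other statistics of PL permutations. We know of no earlier counterpart to Theorem 1 for arbitrary weights and arbitrary additive functions.

Our proof uses projections in the manner of Hájek, the Efron–Stein inequality, and weighted Hardy inequalities (Muckenhoupt, 1972). The idea of obtaining a spectral gap from a Hessian with one positive eigenvalue is taken from the theory of log-concave polynomials (Anari et al., 2019).

## 2 Setup and Notation

We observe $n$ independent copies of $(X,A,R)$: a context, a slate $A=(A_1,\dots,A_K)$ of distinct items from $[m]$, and a reward in $[-1,1]$. We take $1\le K\le m-1$. This includes full rankings, whose last item is determined by the others.

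The logging policy $\mu$ is PL with known weights $w_i(x)>0$. It fills the slots in order, choosing each unused item with probability proportional to its weight. The target policy $\pi$ is arbitrary, and we wish to estimate $\mathbb E_\pi[R]$. Expectations without a subscript are under $\mu$.

A function of the slate is *additive* if it has the form $f(A)=\sum_{k=1}^K\phi(k,A_k)$. We assume that $\mathbb E[R\mid A,X=x]$ is additive for each $x$, with unrestricted dependence on $x$.

The PI estimator is the sample mean of $GR$. In each context, $G$ is the orthogonal projection of $\pi/\mu$ onto the additive functions in $L^2(\mu)$. Thus $\mathbb E[Gf]=\mathbb E_\pi f$ for additive $f$, and PI is unbiased with mean squared error at most $\mathbb E[G^2]/n$. In a fixed context,
$$
\operatorname{Var}(G)=\sup_{f\text{ additive, nonconstant}}\frac{(\mathbb E_\pi f-\mathbb Ef)^2}{\operatorname{Var}(f)}.\tag{1}
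$$

Let $\kappa_i\in\{0,1,\dots,K\}$ be the slot of item $i$, where slot $0$ holds all items not shown. We call a pair $(k,i)$ a *cell* and write
$$
P_{ki}=\mathbb P_\mu(\kappa_i=k\mid x),\qquad Q_{ki}=\mathbb P_\pi(\kappa_i=k\mid x),\qquad \Delta=Q-P.
$$
With $\ell(p)=1+\log(m/p)$, define the *marginal divergences*
$$
D_r(x)=\sum_{k=0}^K\sum_{i=1}^m\frac{\Delta_{ki}^2}{P_{ki}}\,\ell(P_{ki})^r,\qquad D=D_0.
$$
For a factored policy, $\operatorname{Var}(G)$ is exactly the sum $D$ without slot $0$.

We suppress $x$ when it is fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 3 The Variance of Additive Rewards

Every table $\eta$ on the cells defines an additive function $\sum_i\eta(\kappa_i,i)$. Adding item offsets $u_i$ and slot offsets $v_k$ to the table changes this function only by a constant. Our main theorem says that, under PL logging, these offsets are essentially the only way in which the terms can cancel.

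Put $P^*_{ki}=P_{ki}$ for $k\ge1$ and $P^*_{0i}=\min(P_{0i},1-P_{0i})$.

**Theorem 1 (Variance of additive functions).** *The following hold for all $m$, $K$ and positive weights.*

*(a) Every additive $f$ can be written as a constant plus $\sum_i\eta(\kappa_i,i)$, where*
$$
\sum_{k,i}\frac{P^*_{ki}}{\ell(P^*_{ki})^3}\,\eta(k,i)^2\lesssim\operatorname{Var}(f).
$$

*(b) Every table $\eta$ satisfies*
$$
\operatorname{Var}\Big(\sum_i\eta(\kappa_i,i)\Big)\lesssim\sum_{k,i}P_{ki}\,\ell(P_{ki})^2\,\eta(k,i)^2.
$$

Part (a) is the harder direction. We generate the ranking by a race of exponential clocks and first find offsets that work at a single time. We then remove the dependence on time, first from the item offsets and then from the slot offsets. Only the last step loses more than a constant.

## 4 Optimal Evaluation from Plackett–Luce Logs

### 4.1 The Variance of the PI Weight

Combining Theorem 1 with (1) extends the factored identity to rankings.

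**Theorem 2 (Marginal overlap suffices).** *For every PL logging policy, target policy and context,*
$$
D_{-2}(x)\lesssim\operatorname{Var}(G\mid X=x)\lesssim D_3(x).
$$

Each logarithm involves only the propensity of its own cell. Very rare cells that the target does not use are therefore harmless.

**Corollary 1 (Deterministic targets).** *Fix a context in which $\pi$ puts item $i$ in slot $k(i)$. Then $D=\sum_i(1/P_{k(i),i}-1)$, and*
$$
\frac{1+D}{\log^2(m+D)}\lesssim\mathbb E[G^2]\lesssim(1+D)\log^3(m+D).
$$

For example, let $w_i=2^{-i}$ and let the target show items $1,\dots,K$ in order. Item $i$ has rank $i$ with probability bounded below by a constant, and an item $i>K$ is shown with probability at most $2^{K+1-i}$. Hence $D\lesssim K$ and $\mathbb E[G^2]\lesssim K\log^3m$. By comparison, the IS weight has second moment at least $(3/2)^K$. The bound $O(Km/\epsilon)$ applies only with $\epsilon\le m^K2^{-Km/2}$.

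### 4.2 Minimax Risk

Fix the context distribution, $\mu$ and $\pi$. Let $\mathcal R_n$ be the minimax mean squared error over all estimators, with the supremum taken over reward distributions on $[-1,1]$ with additive means. Write $Y_i=Q_{\kappa_i,i}/P_{\kappa_i,i}$, and set
$$
d=1+\mathbb E[D_{-2}(X)],\qquad b=1+\sup_{x,A}\sum_i|Y_i-1|.
$$

**Corollary 2 (Minimax risk).** *If $b<\infty$, then for every $n$,*
$$
\min\Big\{\frac dn,\frac{d^2}{b^2}\Big\}\lesssim\mathcal R_n\le\frac{\mathbb E[G^2]}n\lesssim\frac{1+\mathbb E[D_3(X)]}n.
$$

Once $n\ge b^2/d$, the two sides differ only in the logarithmic weights on the cells. For deterministic targets, $b\le1+2K+\sup_xD(x)$. So for a deterministic target in a single context with $D\ge K$, the risk is $\min(1,D/n)$ up to logarithms at every sample size.

## 5 Limits of Marginal Overlap

The logarithms in the upper bound cannot be replaced by a constant.

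**Proposition 1 (Some loss is necessary).** *The ratio $\operatorname{Var}(G)/D$ is unbounded over PL logging policies and target policies.*

A PL policy sorts the scores $\log w_i$ after adding independent Gumbel noise. The choice of noise matters.

**Proposition 2 (Gaussian noise).** *There is a sequence of instances with $m\to\infty$, in which the logger sorts fixed scores plus independent standard Gaussian noise, such that*
$$
\operatorname{Var}(G)\ge m^{1/10-o(1)}(1+D_3).
$$

## 6 Conclusions and Discussion

Under softmax logging, the difficulty of evaluating a ranker from slate-level rewards can be read from the table of item–slot propensities. This table is available before any reward is collected, so it can guide the choice of a temperature or of the policies to evaluate.

**Future Work.** We have not optimized the constants, and we do not know the best powers of the logarithms. It would also be useful to characterize the noise distributions for which Theorem 2 holds, and to treat rewards with pairwise interactions.

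**Societal Impacts.** Dispensing with uniform exploration can spare users poor rankings. The guarantees still rely on additive mean rewards and correctly recorded weights. They also show that policies promoting rarely displayed items are intrinsically harder to evaluate, which may favor items that already receive exposure.

## 7 Proofs of the main results

### 7.1 Clocks and auxiliary inequalities

Order the items so that $w_1\ge\dots\ge w_m$. Let $T_i$ be independent exponential clocks with rates $w_i$. Sorting them increasingly gives a full PL ranking. Let $r_i$ be the rank of item $i$, let $\sigma_k$ be the item of rank $k$, and put $t_k=T_{\sigma_k}$.

We use logarithmic time $\tau=\log t$, and a dot denotes $d/d\tau$. At time $t$, set
$$
\xi_i=\mathbf 1\{T_i\le t\},\quad q_i=e^{-w_it},\quad p_i=1-q_i,\quad s_i=p_iq_i,\quad h_i=w_it/p_i.
$$
Then $h_i$ is the $\tau$-derivative of $\log(p_i/q_i)$, and $\max(1,w_it)\le h_i\le1+w_it$. The law of $\log T_i$ is $h_is_i\,d\tau$.

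Write $N=\sum_i\xi_i$, $N_i=N-\xi_i$ and $N_{ij}=N_i-\xi_j$. For a function $g$ of the bits, let $\partial_jg=g|_{\xi_j=1}-g|_{\xi_j=0}$. The inequalities of Bessel and Efron–Stein give
$$
\sum_js_j(\mathbb E\,\partial_jg)^2\le\operatorname{Var}(g)\le\sum_js_j\,\mathbb E(\partial_jg)^2.\tag{2}
$$

If $\Gamma$ is the covariance matrix of the bits given that $N$ lies in an interval $J$, then
$$
\sum_j|\Gamma_{ij}|\le2\Gamma_{ii},\qquad\text{and hence}\qquad\Gamma\preceq2\operatorname{diag}(\Gamma).\tag{3}
$$
To see this, recall that sums of independent bits have log-concave laws. So $a\mapsto\mathbb P(N_{ij}+a\in J)$ is log-concave, which gives $\Gamma_{ij}\le0$ for $i\ne j$. Log-concavity also makes $\mathbb E[\xi_i\mid N]$ nondecreasing in $N$, so the row sums of $\Gamma$ are nonnegative.

Next, let $\omega>0$ be an integrable weight on an interval containing $\tau_0$. Define its *tail* $H(\tau)$ as its mass on the side of $\tau$ away from $\tau_0$. Integration by parts and Cauchy–Schwarz give Hardy's inequality,
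$$
\int\omega\,(g-g(\tau_0))^2\,d\tau\le4\int\frac{H^2}{\omega}\,\dot g^2\,d\tau.\tag{4}
$$

Since $p_j\le w_jt$ and $p_j/t$ is decreasing, for $i\le j$ we have
$$
\int_{(0,t]}q_ip_j\,d\tau\lesssim q_ip_j\ \ \text{ if }w_it\le1,\qquad\qquad\int_{[t,\infty)}q_ip_j\,d\tau\le\frac{q_ip_j}{w_it}.\tag{5}
$$
Here the domains are in the original time scale, and the right sides are evaluated at $t$. Applying (4) gives, for $i\le j$,
$$
\int q_ip_j\,\big(g-g|_{t=1/w_i}\big)^2\,d\tau\lesssim\int q_ip_j\,(\dot g/h_i)^2\,d\tau.\tag{6}
$$

We also need a version of (4) for vectors.

**Lemma 1 (Matrix Hardy inequality).** *Let $\Phi_\tau$, $\tau\in\mathbb R$, be a piecewise continuous, integrable family of positive definite quadratic forms on a finite-dimensional space. Suppose that, for each $\tau$, every vector splits as $z=z^-+z^+$ with*
$$
\int_{-\infty}^\tau\Phi_{\tau'}(z^-)\,d\tau'+\int_\tau^\infty\Phi_{\tau'}(z^+)\,d\tau'\le c\,\Phi_\tau(z).
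$$
*Then every $C^1$ path $g$ satisfies $\min_u\int\Phi_\tau(g-u)\,d\tau\le4c^2\int\Phi_\tau(\dot g)\,d\tau$.*

*Proof.* Choose coordinates in which $\int\Phi=I$, and put $M_\tau=\int_{-\infty}^\tau\Phi$. Diagonalizing $M_\tau$ shows that the least cost of a splitting is $z^\top M_\tau(I-M_\tau)z$. Thus $M(I-M)\preceq c\Phi$.

The matrix $O=(I-M)^{-1}-I$ therefore satisfies $\dot O=(I-M)^{-1}\Phi(I-M)^{-1}\succeq O/c$. It follows that $\|O_\tau^{1/2}O_{\tau'}^{-1/2}\|\le e^{-(\tau'-\tau)/2c}$ for $\tau<\tau'$.

Suppose first that $\dot g$ has compact support. Put $u=\int\Phi g$ and $y=(M(I-M))^{1/2}\dot g$. Writing $g$ as the integral of $\dot g$ and expanding gives
$$
\int\Phi(g-u)=2\iint_{\tau<\tau'}\big\langle M_\tau\dot g_\tau,(I-M_{\tau'})\dot g_{\tau'}\big\rangle
=2\iint_{\tau<\tau'}\big\langle O_\tau^{1/2}y_\tau,O_{\tau'}^{-1/2}y_{\tau'}\big\rangle .
$$
By Young's convolution inequality, this is at most $4c\int|y|^2\le4c^2\int\Phi(\dot g)$.

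In general, freeze $g$ outside $[-a,a]$ and let $a\to\infty$. When $\int\Phi(\dot g)$ is finite, the corresponding vectors $u$ stay bounded, and Fatou's lemma applies along a convergent subsequence. ∎

We now attach weights to ranks and to slot $0$. For $k\in[m]$, let
$$
F_k(t)=\mathbb P(t_k\le t)=\mathbb P(N\ge k),\qquad J_k=\{k-1\},\qquad\varepsilon_k=\min(F_k,1-F_k),
$$
and let $t_k^\circ$ be the median of $t_k$. For slot $0$, let
$$
J_0=\{K,\dots,m\},\qquad\varepsilon_0=\min(F_{K+1},\tfrac12),\qquad t_0^\circ=t_{K+1}^\circ,\qquad t^*=(1+1/L)\,t_0^\circ,
$$
where $L=\log(8m)$. In both cases, put
$$
\beta_{ki}=s_i\,\mathbb P(N_i\in J_k),\qquad B_k=\sum_i\beta_{ki},\qquad\Lambda_k=\ell(\varepsilon_k).
$$
Slot $0$ is considered only for $t\le t^*$, and we set $\beta_{0i}=0$ afterwards.

Let $\rho_k$ be the distribution on items proportional to $\beta_{ki}$. For $k\ge1$, let $\hat\rho_k$ be the law of $\sigma_k$ given $t_k=t$.

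**Lemma 2 (Slot weights).**

*(i) We have $B_k\gtrsim\varepsilon_k$, and the tail of $B_k\,d\tau$ away from $t_k^\circ$ is $\lesssim B_k$.*

*(ii) On $[t_0^\circ,t^*]$ we have $\sum_is_i\gtrsim1$. On the same interval, $\beta_{0i}\gtrsim s_i(t_0^\circ)$ whenever $w_it_0^\circ\le L$.*

*(iii) For $\rho=\rho_k$ or $\rho=\hat\rho_k$, and any fixed $z\in\mathbb R^m$,*
$$
\Big(\frac d{d\tau}\mathbb E_\rho z\Big)^2\lesssim\Lambda_k^2\operatorname{Var}_\rho(z).
$$

*Proof.* For $k\ge1$, applying (2) to $\mathbf 1\{N\ge k\}$ gives $F_k(1-F_k)\le B_k$. Also $B_k\le\sum_ih_i\beta_{ki}=\dot F_k$. Together these prove (i).

For $k=0$ and $t\le t_0^\circ$, let $Z=(N-K)_+$. The tail is at most $\sum_i\mathbb P(r_i>K,\,T_i\le t)=\mathbb EZ$. By (2) and Cauchy–Schwarz,
$$
B_0\ge\operatorname{Var}(Z)\ge\mathbb P(Z=0)\,\mathbb EZ^2\ge\tfrac12\mathbb EZ\ge\tfrac12F_{K+1}.
$$

Now let $t\in[t_0^\circ,t^*]$ and $S=\sum_is_i$. By (2), $S(t_0^\circ)\ge1/4$. The items with $w_it_0^\circ>L$ contribute at most $1/8$ to this sum. Every other item has $s_i(t)\ge s_i(t_0^\circ)/e$, and all items have $s_i(t)\le2s_i(t_0^\circ)$. Hence $S(t)\asymp S(t_0^\circ)$. Moreover $\beta_{0i}\ge s_iF_{K+1}\ge s_i/2$. This proves (ii) and the rest of (i).

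For (iii), let $\alpha_i=\mathbb P(\xi_i=0\mid N\in J_k)$, and let $\Gamma$ be as in (3). Then $\rho(i)\propto\lambda_i\alpha_i$, where $\lambda_i=p_i$ for $\rho_k$ and $\lambda_i=w_it$ for $\hat\rho_k$. The derivative of $\mathbb E_\rho z$ is the covariance under $\rho$ of $z$ with the score
$$
\dot\lambda_i/\lambda_i-\alpha_i^{-1}\sum_j\Gamma_{ij}h_j.
$$
The first term lies in $[0,1]$. Put $\nu_{ij}=\rho(i)|\Gamma_{ij}|/\alpha_i$. By (3), $\sum\nu_{ij}\le2$, and Cauchy–Schwarz bounds the mean square of the score by a constant times $1+\sum\nu_{ij}h_j^2$.

For a pair $(i,j)$, let $y=t\max(w_i,w_j)$. The pairs with $y\le3\Lambda_k$ contribute $O(\Lambda_k^2)$ in total. For the other pairs, use
$$
\mathbb P(N\in J_k)\,|\Gamma_{ij}|\le\min(q_i,q_j)=e^{-y},\qquad\mathbb P(N\in J_k)\sum_l\lambda_l\alpha_l\ge B_k\gtrsim\varepsilon_k.
$$
Each such pair contributes $\lesssim y(1+y)^2e^{-y}/\varepsilon_k\lesssim e^{-2\Lambda_k}/\varepsilon_k\le m^{-2}$. ∎

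### 7.2 Proof of Theorem 1(a)

Write $f=\sum_i\phi(r_i,i)$, with $\phi(k,i)=0$ for $k>K$ and for $k=0$. Let $V(U)$ be the expected reward from the remaining ranks when the set $U$ fills the first $|U|$ ranks. We regard $V$ as a function of the bits. It vanishes when $N\ge K$. Define
$$
\psi_i=\phi(N_i+1,i)+\partial_iV .
$$
Conditioning on the next item gives
$$
\sum_{i\notin U}w_i\psi_i(U)=0.\tag{7}
$$
Thus $f-\mathbb Ef$ is the sum of the martingale differences $\psi_{\sigma_k}(\{\sigma_1,\dots,\sigma_{k-1}\})$. Summing their squares by item and conditioning on $T_i$, we obtain
$$
\operatorname{Var}(f)=\int\sum_ih_is_i\,\mathbb E\psi_i^2\,d\tau\ \ge\int\mathcal E_t\,d\tau,\qquad\text{where }\mathcal E_t=\sum_is_i\,\mathbb E\psi_i^2.\tag{8}
$$

**Lemma 3 (Offsets at one time).** *There are $u^t,v^t\in\mathbb R^m$, continuous in $t$ and with $v_k^t=0$ for $k>K$, such that*
$$
\eta_i^t=\phi(N_i+1,i)-u_i^t-v^t_{N_i+1}
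$$
*satisfies $\mathbb E\eta_i^t=\mathbb E\psi_i$ and $\sum_is_i\,\mathbb E(\eta_i^t)^2\le9\mathcal E_t$.*

*Proof.* Put
$$
y_i(a)=\mathbb E[-\partial_iV\mid N_i=a],\qquad\delta_i(a)=y_i(a+1)-y_i(a),\qquad\tilde\psi_i=\psi_i-\mathbb E[\psi_i\mid N_i].
$$
Then $-\partial_iV=y_i(N_i)-\tilde\psi_i$. Since $\partial_i\partial_jV=\partial_j\partial_iV$, conditioning on $N_{ij}$ gives
$$
\delta_i(N_{ij})-\delta_j(N_{ij})=\vartheta_{ij}-\vartheta_{ji},\qquad\text{where }\vartheta_{ij}=\mathbb E[\partial_j\tilde\psi_i\mid N_{ij}].
$$

Let $g_{ij}=\mathbb E[\tilde\psi_i\mid N_i,\xi_j]$. Then $\vartheta_{ij}=\partial_jg_{ij}$, so $s_j\mathbb E\vartheta_{ij}^2\le\mathbb Eg_{ij}^2$. Given $N_i$, the correlation matrix of the nonconstant bits $\xi_j$, $j\ne i$, has norm at most $2$ by (3). Hence $\sum_{j\ne i}\mathbb Eg_{ij}^2\le2\mathbb E\tilde\psi_i^2$, and
$$
\sum_{i<j}s_is_j\,\mathbb E\big(\delta_i(N_{ij})-\delta_j(N_{ij})\big)^2\le4\mathcal E_t.\tag{9}
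$$

Fix $a\in\{0,\dots,m-2\}$. Let $M_{ij}=s_is_j\mathbb P(N_{ij}=a)$ for $i\ne j$, and $M_{ii}=0$. Up to a positive diagonal congruence, $M$ is the Hessian of the elementary symmetric polynomial of degree $a+2$ at the point $(p_i/q_i)_i$. This polynomial is log-concave on the positive orthant (Marcus and Lopes, 1957), so $M$ has at most one positive eigenvalue.

Since $\mathbf 1^\top M\mathbf 1>0$, every $z$ with $z^\top M\mathbf 1=0$ has $z^\top Mz\le0$. Equivalently,
$$
\sum_i(M\mathbf 1)_i\,z_i^2\le\sum_{i<j}M_{ij}(z_i-z_j)^2.
$$
Apply this to $z_i=\delta_i(a)-\bar\delta(a)$, where $\bar\delta(a)$ is the mean of the $\delta_i(a)$ with weights $(M\mathbf 1)_i$.

Define $v^t$ by $v_m^t=0$ and $v^t_{a+2}-v^t_{a+1}=\bar\delta(a)$. For $a\ge K$ all the $\delta_i(a)$ vanish, so $v_k^t=0$ for $k>K$. Summing over $a$ and using (2) and (9),
$$
\sum_is_i\operatorname{Var}\big(y_i(N_i)-v^t_{N_i+1}\big)\le\sum_{i\ne j}s_is_j\,\mathbb E\big(\delta_i(N_{ij})-\bar\delta(N_{ij})\big)^2\le4\mathcal E_t.
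$$
Let $u_i^t$ be the mean of $y_i(N_i)-v^t_{N_i+1}$. Then $\eta_i^t$ is the centered version of this variable plus $\mathbb E[\psi_i\mid N_i]$. The triangle inequality finishes the proof. ∎

Call an item *heavy* at time $t$ if $w_it>1$, and *light* otherwise. Denote the two sets by $\mathcal H$ and $\mathcal L$. On $\mathcal H$ we have $p_i\asymp1$, and on $\mathcal L$ we have $q_i\asymp1$. With $\gamma=(\sum_{\mathcal H}q_i)(\sum_{\mathcal L}p_j)$, define
$$
\Phi_t(z)=\min_{a,a'}\Big\{\sum_{\mathcal L}s_i(z_i-a)^2+\sum_{\mathcal H}s_i(z_i-a')^2+\gamma(a-a')^2\Big\}.
$$
This quadratic form is positive definite on $\mathbb R^m$ modulo constants.

**Lemma 4 (Item offsets).** *There is $u\in\mathbb R^m$ with $\int\Phi_t(u^t-u)\,d\tau\lesssim\operatorname{Var}(f)$.*

*Proof.* Let $\Omega_t(z)=\sum_{i<j}q_ip_j(z_i-z_j)^2$. We first show that
$$
\Phi_t(z)\le\sum_is_iz_i^2,\qquad\Phi_t(z)\lesssim\Omega_t(z).\tag{10}
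$$
For the first bound, take $a=a'=0$. For the second, take the $s$-weighted means of $z$ over the two groups. The sum over a group is then a sum over its pairs, in which $(z_i-z_j)^2$ has coefficient at most $\min(s_i,s_j)\lesssim q_ip_j$. By Jensen's inequality, the last term is $\lesssim\sum_{\mathcal H\times\mathcal L}s_is_j(z_i-z_j)^2\le\Omega_t(z)$.

*The hypothesis of Lemma 1.* Fix $t$ and $z$, and let $a,a'$ attain $\Phi_t(z)$. Modulo constants, $z=z^-+z^+$, where
$$
z^-=(z-a)\mathbf 1_{\mathcal L},\qquad z^+=(z-a')\mathbf 1_{\mathcal H}+(a'-a)\mathbf 1_{\mathcal H}.
$$
Apply the first bound in (10) to $z^-$ and to the first part of $z^+$. Apply the second bound to the other part of $z^+$. By (5), the three integrals are bounded by constants times the three terms of $\Phi_t(z)$. So Lemma 1 applies with a universal $c$.

*Comparing two items.* For $i<j$, let
$$
\chi_{ij}(t)=\mathbb E\big[V(U\cup j)-V(U\cup i)\big],
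$$
where $U$ is the set of other items whose clocks have rung by time $t$. We show that $\chi_{ij}$ is close to $u_i^t-u_j^t$, and then control its derivative.

The variable $\zeta_i=\eta_i^t-\psi_i=-\partial_iV-u_i^t-v^t_{N_i+1}$ has mean zero, and $\partial_j\zeta_i=\partial_i\zeta_j$. Therefore
$$
\chi_{ij}-u_i^t+u_j^t=\mathbb E[\zeta_i\mid\xi_j=0]-\mathbb E[\zeta_j\mid\xi_i=0]=(p_i-p_j)\,\mathbb E\,\partial_j\zeta_i.
$$
As $0\le p_i-p_j\le p_iq_j$, we have $q_ip_j(p_i-p_j)^2\le s_is_j$. Hence (2) and Lemma 3 give
$$
\sum_{i<j}q_ip_j(\chi_{ij}-u_i^t+u_j^t)^2\lesssim\mathcal E_t.\tag{11}
$$

Adding an item $l$ to $U$ changes $V(U\cup j)-V(U\cup i)$ by $\psi_l(U\cup j)-\psi_l(U\cup i)$. Sum this with rates $w_l$ over $l\notin U\cup\{i,j\}$, and apply (7) to $U\cup j$ and to $U\cup i$. This gives
$$
\dot\chi_{ij}=-w_it\,\mathbb E[\psi_i\mid\xi_j=1]+w_jt\,\mathbb E[\psi_j\mid\xi_i=1].
$$
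Define $Z_i$ by $\dot Z_i=w_it\,\mathbb E\psi_i$, with $Z_i=0$ at $t=1/w_i$. By (6) with $j=i$, together with (8) and (10),
$$
\int\Phi_t(Z)\,d\tau\lesssim\operatorname{Var}(f).\tag{12}
$$

Write $b_{ij}=\mathbb E\,\partial_j\psi_i$, so that $\mathbb E[\psi_i\mid\xi_j=1]=\mathbb E\psi_i+q_jb_{ij}$. Since $w_j\le w_i$ and $q_i\le q_j$,
$$
\frac{|\dot\chi_{ij}+\dot Z_i-\dot Z_j|}{h_i}=\frac{|w_it\,q_jb_{ij}-w_jt\,q_ib_{ji}|}{h_i}\le p_iq_j\big(|b_{ij}|+|b_{ji}|\big).
$$
By (2), $\sum_{i\ne j}s_is_jb_{ij}^2\le\mathcal E_t$. Apply (6) to each function $\chi_{ij}+Z_i-Z_j$, and use (8) and (11). We find constants $c_{ij}$ such that $g=u^t+Z$ satisfies
$$
\sum_{i<j}\int q_ip_j\,(g_i-g_j-c_{ij})^2\,d\tau\lesssim\operatorname{Var}(f).\tag{13}
$$

*Choosing one vector.* Regard $g$ as a function of $\tau$. For $0\le y\le1$, the weight $q_ip_j$ at $\tau$ is at most $e$ times its value at $\tau-y$. The constants in (13) cancel in differences, so
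$$
\int\Omega_t\big(g(\tau)-g(\tau-y)\big)\,d\tau\lesssim\operatorname{Var}(f).
$$
Put $\bar g(\tau)=\int_0^1g(\tau-y)\,dy$, whose derivative is $g(\tau)-g(\tau-1)$. By (10) and Jensen's inequality, both $\int\Phi_t(g-\bar g)\,d\tau$ and $\int\Phi_t(\dot{\bar g})\,d\tau$ are $\lesssim\operatorname{Var}(f)$. Applying Lemma 1 to $\bar g$ and using (12) completes the proof. ∎

**Passing to slots.** We claim that
$$
\sum_{k=0}^K\min_v\sum_i\beta_{ki}(z_i-v)^2\lesssim\Phi_t(z).\tag{14}
$$
The left side is a quadratic form that vanishes on constants and is at most $\sum_is_iz_i^2$. It therefore suffices to bound it by $O(\gamma)$ at $z=\mathbf 1_{\mathcal H}$. There, slot $k$ contributes at most $\min(\sum_{\mathcal H}\beta_{ki},\sum_{\mathcal L}\beta_{ki})$. Let $a=|\mathcal H|$.

- The slots $1\le k\le a$ contribute at most $\sum_{\mathcal L}s_j\mathbb P(N_j<a)\le\gamma$, because $N_j<a$ requires a heavy clock that has not rung.
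- The slots $k>a$, together with slot $0$ if $K\ge a$, contribute at most $\sum_{\mathcal H}s_i\mathbb P(N_i\ge a)\le\gamma$, because $N_i\ge a$ requires a light clock that has rung.
- If $K<a$, slot $0$ contributes at most the smaller of the two factors of $\gamma$, so it is enough that the larger factor be $\gtrsim1$. For $t\le t_0^\circ$ this follows from $\frac12\le\mathbb P(N\le K)\le\sum_{\mathcal H}q_i$. For $t_0^\circ\le t\le t^*$ it follows from Lemma 2(ii).

This proves (14). Put $z_k(i)=\phi(k,i)-u_i$ for $0\le k\le K$. Lemma 3, Lemma 4 and (14) applied to $u^t-u$ now give
$$
\sum_{k=0}^K\int B_k\operatorname{Var}_{\rho_k}(z_k)\,d\tau\lesssim\operatorname{Var}(f).\tag{15}
$$
For slot $0$, we have used that $\phi$ and $v^t$ vanish at all ranks beyond $K$.

**Slot offsets.** Let $v_k$ be the value of $\mathbb E_{\rho_k}z_k$ at time $t_k^\circ$. The function $\Lambda_k$ is nondecreasing away from $t_k^\circ$. By Lemma 2(i), the weight $\omega=B_k/\Lambda_k^2$ therefore has tail $\lesssim\omega$. Then (4) and Lemma 2(iii) give
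$$
\int\frac{B_k}{\Lambda_k^2}\big(\mathbb E_{\rho_k}z_k-v_k\big)^2\,d\tau\lesssim\int B_k\operatorname{Var}_{\rho_k}(z_k)\,d\tau.
$$
Set $\eta(k,i)=\phi(k,i)-u_i-v_k$. This table represents $f$ up to a constant, and by (15),
$$
\sum_{k,i}W_{ki}\,\eta(k,i)^2\lesssim\operatorname{Var}(f),\qquad\text{where }W_{ki}=\int\frac{\beta_{ki}}{\Lambda_k^2}\,d\tau.
$$

**The cell weights.** It remains to show that $W_{ki}\gtrsim P^*_{ki}/\ell(P^*_{ki})^3$.

Let $\mathcal A=\{r_i=k\}$ if $k\ge1$, and $\mathcal A=\{r_i>K,\ T_i\le t^*\}$ if $k=0$. Put $\alpha=\mathbb P(\mathcal A)$. Conditioning on $T_i$ shows that
$$
W_{ki}=\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{h_i(T_i)\,\Lambda_k(T_i)^2}\Big].
$$
Let $\Upsilon=F_k(t_k)$ if $k\ge1$, and $\Upsilon=F_{K+1}(t_{K+1})$ if $k=0$. This variable is uniform on $[0,1]$, and $\varepsilon_k(T_i)\ge\min(\Upsilon,1-\Upsilon)$ on $\mathcal A$. The events $\{w_iT_i>\log(4/\alpha)\}$ and $\{\min(\Upsilon,1-\Upsilon)<\alpha/8\}$ have probability $\alpha/4$ each. Removing them from $\mathcal A$ gives
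$$
W_{ki}\gtrsim\alpha/\ell(\alpha)^3.\tag{16}
$$
This settles the case $k\ge1$.

For $k=0$, put $y=w_it_0^\circ$ and note that $P_{0i}\le\alpha+e^{-y}$. If $y>L$, then
$$
\alpha\ge\tfrac12\,\mathbb P(t_0^\circ<T_i\le t^*)\gtrsim e^{-y},
$$
so $P_{0i}\lesssim\alpha$ and (16) suffices.

If $y\le L$, integrating over $[t_0^\circ,t^*]$ with Lemma 2(ii) also gives $W_{0i}\gtrsim s_i(t_0^\circ)/L^3$. Since $L\lesssim\ell(p)$ for all $p\le1$, it is enough to show that $P^*_{0i}\lesssim\alpha+s_i(t_0^\circ)$. For $y\ge1$, this follows from $e^{-y}\lesssim s_i(t_0^\circ)$. For $y<1$,
$$
1-P_{0i}=\int_0^\infty w_iq_i\,\mathbb P(N_i<K)\,dt\le w_i\,\mathbb Et_{K+1}\le2y\lesssim s_i(t_0^\circ).
$$
To justify $\mathbb Et_{K+1}\le2t_0^\circ$, view each clock as the first point of a Poisson process. In each successive interval of length $t_0^\circ$, at least $K+1$ of these processes have a point with probability $1/2$, independently across intervals. ∎

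### 7.3 Proof of Theorem 1(b)

Extend the table to all ranks by $\eta(k,i)=\eta(0,i)$ for $k>K$. Put $\bar P_{ki}=\mathbb P(r_i=k)$ and
$$
\mathcal S=\sum_{k=1}^m\sum_i\bar P_{ki}\,\ell(\bar P_{ki})^2\,\eta(k,i)^2.
$$
For $p\le p'$ and $0\le r\le3$, we have $p\,\ell(p)^r\lesssim p'\ell(p')^r$. Separating the ranks $k>K$ according to whether $\bar P_{ki}\ge P_{0i}/m$ gives
$$
\sum_{k>K}\bar P_{ki}\,\ell(\bar P_{ki})^2\lesssim P_{0i}\,\ell(P_{0i})^2.
$$
It therefore suffices to bound the variance by $O(\mathcal S)$.

Suppose that nonnegative variables $\Xi_k$ satisfy $\mathbb P(\Xi_k>y)\lesssim me^{-y}$. Integrating their tails on each event $\{\sigma_k=i\}$ gives
$$
\sum_k\mathbb E\big[(1+\Xi_k^2)\,\eta(k,\sigma_k)^2\big]\lesssim\mathcal S.\tag{17}
$$

Let $\bar\eta_k(t)=\mathbb E[\eta(k,\sigma_k)\mid t_k=t]$. Split the function as $f_1+f_2$, where $f_1=\sum_k\bar\eta_k(t_k)$.

By (4), each $\log T_i$ satisfies a Poincaré inequality with a universal constant, and so does their joint law. The function $f_1$ is continuous and piecewise smooth in these variables. Lemma 2(iii) therefore gives
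$$
\operatorname{Var}(f_1)\lesssim\sum_k\mathbb E\big[\dot{\bar\eta}_k(t_k)^2\big]\lesssim\sum_k\mathbb E\big[\Lambda_k(t_k)^2\,\eta(k,\sigma_k)^2\big]\lesssim\mathcal S.
$$
The last step is (17), which applies because $F_k(t_k)$ is uniform.

Next, $f_2=\sum_i\tilde\eta_i(T_i)$, where $\tilde\eta_i(t)=\eta(N_i+1,i)-\bar\eta_{N_i+1}(t)$. The compensator of this sum of jumps is $\int C_t\,d\tau$, with
$$
C_t=\sum_iw_it\,(1-\xi_i)\,\tilde\eta_i(t).
$$
The martingale part has second moment $\sum_i\mathbb E[\tilde\eta_i(T_i)^2]\le\mathcal S$.

Given $N$, the variable $C_t$ is affine in the bits, and it has mean zero by the definition of $\bar\eta_k$. So (3) gives
$$
\int\mathbb EC_t^2\,d\tau\le2\sum_i\mathbb E\big[w_iT_i\,\tilde\eta_i(T_i)^2\big].
$$

For $t<t'$, the correlation of $\xi_i(t)$ and $\xi_i(t')$ is the square root of the ratio of their odds. Since $h_i\ge1$, this is at most $\sqrt{t/t'}$. Expanding in products of standardized bits shows that the same bound holds for the absolute correlation of $C_t$ and $C_{t'}$. Young's inequality then gives
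$$
\mathbb E\Big(\int C_t\,d\tau\Big)^2\le4\int\mathbb EC_t^2\,d\tau.
$$

Finally, let $\sigma_k'$ be a conditionally independent copy of $\sigma_k$ given $t_k$. Jensen's inequality and exchangeability give
$$
\sum_i\mathbb E\big[w_iT_i\,\tilde\eta_i(T_i)^2\big]\le2\sum_k\mathbb E\big[(w_{\sigma_k}t_k+w_{\sigma_k'}t_k)\,\eta(k,\sigma_k)^2\big].
$$
The two multipliers have the same law, and $w_{\sigma_k}t_k\le\max_iw_iT_i$. So (17) bounds the right side by $O(\mathcal S)$. ∎

### 7.4 Proofs for Section 4

*Proof of Theorem 2.* If a table $\eta$ represents $f$ up to a constant, then $\mathbb E_\pi f-\mathbb Ef=\sum_{k,i}\Delta_{ki}\eta(k,i)$. Theorem 1(a), Cauchy–Schwarz and (1) give
$$
\operatorname{Var}(G)\lesssim\sum_{k,i}\frac{\Delta_{ki}^2}{P^*_{ki}}\,\ell(P^*_{ki})^3.
$$
Suppose that $P^*_{0i}\ne P_{0i}$. Then $P^*_{0i}=\sum_{k\ge1}P_{ki}$, while $\Delta_{0i}=-\sum_{k\ge1}\Delta_{ki}$. By Cauchy–Schwarz and the monotonicity of $\ell$, the term of the cell $(0,i)$ is at most the sum of the other terms of item $i$. The whole sum is therefore at most $2D_3$.

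For the lower bound, let $f$ be given by the table $\eta(k,i)=\Delta_{ki}/(P_{ki}\ell(P_{ki})^2)$. Then $\mathbb E_\pi f-\mathbb Ef=D_{-2}$, and $\operatorname{Var}(f)\lesssim D_{-2}$ by Theorem 1(b). Now apply (1). ∎

*Proof of Corollary 1.* The formula for $D$ follows from $\sum_k\Delta_{ki}^2/P_{ki}=\sum_kQ_{ki}^2/P_{ki}-1$.

Cells with $P_{ki}\ge1/(m^2(1+D))$ have $\ell(P_{ki})\lesssim\log(m+D)$, and they include every cell used by the target. Each remaining cell has $\Delta_{ki}^2/P_{ki}=P_{ki}$. Together, the remaining cells contribute at most $1$ to $D$ and $O(\log^3(m+D))$ to $D_3$. The claim follows from Theorem 2 and $\mathbb E[G^2]=1+\operatorname{Var}(G)$. ∎

*Proof of Corollary 2.* The upper bound is attained by PI.

For the lower bound, take in each context the function $f$ from the lower bound of Theorem 2, and put $g=1+f-\mathbb E[f\mid X]$. Then $|g|\le2b$, $\mathbb Eg^2\lesssim d$ and $\mathbb E_\pi g=d$.

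Let $\delta=c\min\{(nd)^{-1/2},1/b\}$ for a small universal $c$. Consider the two models with rewards in $\{-1,1\}$ and conditional means $\pm\delta g$. Their $n$-sample Kullback–Leibler divergence is $O(n\delta^2d)=O(c^2)$, and their policy values differ by $2\delta d$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim\delta^2d^2$. ∎

### 7.5 Proofs for Section 5

*Proof of Proposition 1.* Use full rankings and fix a large integer $j$. For $c=1,\dots,2j$, take a class of $\lceil e^{M^c}\rceil$ items of weight $M^c$. Write $c(i)$ for the class of item $i$.

As $M\to\infty$, the numbers of clocks in each class that exceed time $1$ converge to independent Poisson$(1)$ variables. By memorylessness, these clocks ring in decreasing order of class with probability tending to one.

Let $k$ and $k'$ be the $j$th and $(j+1)$st positions from the end. Let $\Theta_1<\Theta_2<\cdots$ be a unit-rate Poisson process. For large $M$, the classes at $k$ and $k'$ can be coupled to equal $\lceil\Theta_j\rceil$ and $\lceil\Theta_{j+1}\rceil$, except with probability $e^{-\Omega(j)}$. Hence $f=c(\sigma_{k'})-c(\sigma_k)$ has variance $O(1)$.

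Put $\nu_i=\min(P_{ki},P_{k'i})$. Items within a class are exchangeable, so the local limit theorem shows that each class within $\sqrt j$ of $j$ has $\nu$-mass $\gtrsim j^{-1/2}$. If $\bar c$ is the $\nu$-weighted mean class, it follows that
$$
S=\sum_i\nu_i(c(i)-\bar c)^2\gtrsim j.
$$
Set $\Delta_{k'i}=-\Delta_{ki}=\nu_i(c(i)-\bar c)/(2j)$, and $\Delta=0$ elsewhere. The matrix $P+\Delta$ is doubly stochastic, so by Birkhoff's theorem it is the marginal matrix of a policy $\pi$. For this policy, $D\le S/(2j^2)$ and $\mathbb E_\pi f-\mathbb Ef=S/j$. By (1), $\operatorname{Var}(G)\gtrsim SD\gtrsim jD$. ∎

*Proof of Proposition 2.* Let $\delta\to\infty$, and write $\langle a\rangle$ for $\exp((a+o(1))\delta^2)$. Put $M=\lceil e^{5\delta^2/2}\rceil$, $m=2M+2$ and $K=M+1$.

The logger sorts independent unit-variance Gaussians $T_i$ increasingly. A set $\mathcal I$ of $M$ items has mean $-3\delta$, and a set $\mathcal I'$ of $M$ items has mean $3\delta$. Two further items $j$ and $j'$ have means $-2\delta$ and $2\delta$. The target shows $\mathcal I$ in uniformly random order, followed by $j'$.

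We first bound $D_3$. Consider the following independent events:

- $T_{j'}\in[-\delta/2-1,-\delta/2]$, which has probability $\langle-25/8\rangle$;
- one item of $\mathcal I$ lies above this interval and the others lie below it, which has probability $\langle-5/8\rangle$;
- $j$ lies below the interval and all of $\mathcal I'$ lies above it, which has probability $1-o(1)$.

Together they put $j'$ in slot $K$, so $P_{Kj'}\ge\langle-15/4\rangle$. By reflection, $P_{0j}\ge\langle-15/4\rangle$.

The items of $\mathcal I$ come first with probability at least $(1-o(1))\,\mathbb P(T_j>-\delta/2)=\langle-9/8\rangle$. Their cells therefore contribute at most $M\langle9/8\rangle=\langle29/8\rangle$ to $\sum Q_{ki}^2/P_{ki}$. Each item of $\mathcal I'$ has $P_{0i}=1-o(1)$.

All cells used by the target thus have $\ell(P_{ki})=O(\delta^2)$, and $\sum P_{ki}\ell(P_{ki})^3\lesssim m\log^3m$. Since $\Delta^2/P\le Q^2/P+P$, we obtain $1+D_3\le\langle15/4\rangle$.

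Now let $a$ be the number of items of $\mathcal I$ not shown, and let $a'$ be the number of items of $\mathcal I'$ shown. Counting slots gives two expressions for one additive function:
$$
f=\mathbf 1\{j'\text{ shown}\}-a=\mathbf 1\{j\text{ not shown}\}-a'.
$$
If $f>0$, then $f=1$ and $T_{j'}<T_j$. If $f<0$, then $f^2\le aa'$, which is at most the number of inverted pairs in $\mathcal I\times\mathcal I'$. Hence
$$
\mathbb Ef^2\le\langle-4\rangle+M^2\langle-9\rangle=\langle-4\rangle.
$$
As $\mathbb E_\pi f=1$, identity (1) gives $\operatorname{Var}(G)\ge\langle4\rangle$. The ratio to $1+D_3$ is at least $\langle1/4\rangle=m^{1/10+o(1)}$. ∎
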